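\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Opt}{\mathcal{P}^*}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\diag}{diag}

\title{Parametric Semidefinite Programming:\\ Which Maps Are Trajectories of Solutions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the data of a strictly feasible semidefinite program vary continuously with time, its optimal set traces a set-valued map, the trajectory of solutions. We determine which maps arise in this way, up to a fixed projection. They are exactly the upper semi-continuous maps whose values have semidefinite lifts of bounded size and whose discontinuities are nested to a finite depth. Such a map comes from a linear program if and only if its values are polytopes. The largest possible depth is $\Theta(n^4)$ for semidefinite programs of order $n$, and $\Theta(n^2)$ for linear programs with $n$ variables. We also characterize the trajectories that come from polynomial data, and the possible sets of times at which uniqueness and continuity fail.
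\end{abstract}

\section{Introduction}

A \textit{parametric semidefinite program} (SDP) of order $n$ is a family of problems
\[
\tag{P$_t$}
\begin{aligned}
\min_{X\in\Sym^n}\ &\langle C(t),X\rangle\\
\text{s.t. }\ &\A(t)[X]=b(t)\\
&X\succeq0
\end{aligned}
\]
indexed by a time $t$ in an interval $T\subseteq\R$ of positive length. Here $\Sym^n$ is the space of real symmetric matrices, of dimension $\tau(n)=n(n+1)/2$, and $\A(t):\Sym^n\to\R^m$ is linear. The optimal set of (P$_t$) is denoted by $\Opt(t)$, and the map $t\mapsto\Opt(t)$ is the \textit{trajectory of solutions}. In a model, many entries of $X$ are usually auxiliary. What one observes is a \textit{projected trajectory} $t\mapsto\pi(\Opt(t))$, where $\pi:\Sym^n\to\R^d$ is a fixed affine map.

Bellon, Kungurtsev, Mare\v{c}ek and Henrion \cite{BKMH} study trajectories under three assumptions: continuous data, linearly independent constraints, and primal and dual strict feasibility. They define six types of points on a trajectory and exhibit each of them. They also observe, with some surprise, that all six already occur in linear programming (LP). We keep their assumptions and ask about the trajectory as a whole: \textit{given a set-valued map, how can one tell whether it is a projected trajectory of an SDP, or of an LP?}

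\section*{Background and Contribution}

Two necessary conditions are known. A projected trajectory is upper semi-continuous, and its values are projections of spectrahedra of bounded size. These conditions are not sufficient. To state the missing one, take the closure of the set of discontinuities of the map, restrict the map to this closed set, and repeat. The number of steps needed to reach the empty set is the \textit{depth} of the map. A continuous map has depth one, and a map with isolated jumps has depth two.

\begin{theorem}[Informal statement of Theorem \ref{thm:main}]
A set-valued map is a projected trajectory if and only if it satisfies the two conditions above and has finite depth. The feasible set can always be taken independent of time. An LP suffices if and only if all values of the map are polytopes.
\end{theorem}

This accounts for the observation in \cite{BKMH}. With continuous data, the shape of the individual optimal sets is the only feature that separates projected SDP trajectories from those of LP. When the size of the program is fixed, the two classes do differ.

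\begin{theorem}[Informal statement of Theorem \ref{thm:depth}]
The largest depth of a trajectory is $\Theta(n^4)$ for SDPs of order $n$, and $\Theta(n^2)$ for LPs with $n$ variables. If only the objective varies, these become $\Theta(n^2)$ and $\Theta(n)$. All four orders are attained with $C^\infty$ data.
\end{theorem}

Thus the depth can be far larger than the rank of a solution or the dimension of an optimal set, which are at most $n$ and $\tau(n)$.

We prove two further characterizations. Theorem \ref{thm:poly} describes the projected trajectories that come from polynomial data on a compact interval. Theorem \ref{thm:sets} describes all possible pairs formed by the set of times of non-uniqueness and the set of times of discontinuity. It implies that the list of six types in \cite{BKMH} is complete only after the sixth type is widened; see Section \ref{sec:cantor}.

\section*{Previous Work}

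\begin{itemize}
\item Mohammad-Nezhad and Terlaky \cite{MT}, and the same authors with Hauenstein and Tang \cite{HMTT}, study SDPs with a fixed feasible set and objective $C_0+tC_1$. Both \cite{HMTT} and \cite{BKMH} record that the discontinuities of a trajectory form a set of first category. Theorem \ref{thm:sets} replaces this by a necessary and sufficient condition.

\item Inverse parametric optimization constructs a program with a prescribed solution \emph{function}. Baes, Diehl and Necoara \cite{BDN} realize continuous functions by convex programs. Hempel, Goulart and Lygeros \cite{HGL} realize continuous piecewise affine functions as linear images of LP solutions, and we follow them in allowing a projection. Discontinuous piecewise affine functions are realized in \cite{NOR} as selections from the optimal set. Bolte, L\^e, Pauwels and Vaiter \cite{BLPV} characterize the value functions of polynomial bilevel programs. In our problem the entire optimal set is prescribed, including at its discontinuities, and the data are only assumed continuous.

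\item The depth is a version of Hertling's level of discontinuity \cite{Her}. Generic continuity of semialgebraic set-valued maps is due to Daniilidis and Pang \cite{DP}. Lemma \ref{lem:select} can also be deduced from Walsberg's theorem on definable metric spaces \cite{Wal}; we give a short direct proof.

\item For lifts of convex sets see \cite{GPT}. Our upper bounds on the depth count the parameters of a program, as do the lower bounds for lifts of generic polytopes in \cite{FRT,GRT}. The main content of Theorem \ref{thm:depth} is that this count is attained up to a constant factor.
\end{itemize}

\section{Preliminaries}

We use the following facts on semialgebraic sets \cite{vdD}. A set defined by a first-order formula over the reals is semialgebraic. A semialgebraic family of non-empty sets has a semialgebraic choice function, and a semialgebraic equivalence relation has a semialgebraic set of representatives. Semialgebraic maps do not increase dimension, and
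\begin{equation}\label{eq:frontier}
\dim(\overline W\setminus W)<\dim W\qquad\text{for every non-empty semialgebraic set }W.
\end{equation}
We also use Hahn's insertion theorem: if $f\le g$ are real functions on a metric space, with $f$ upper and $g$ lower semi-continuous, then some continuous function lies between them.

A set-valued map into $\R^d$ is called \textit{upper semi-continuous} (usc) if it has non-empty values, has a closed graph, and is locally bounded. Its values are then compact. We view it as a map into the space of compact sets with the Hausdorff metric $d_H$. For usc maps, continuity in $d_H$ agrees with the Painlev\'e--Kuratowski continuity used in \cite{BKMH}; see \cite[Chapter 5]{RW}. Topological notions for subsets of $T$ are relative to $T$.

\subsection{Admissible families}

\begin{definition}[Admissible data]
A triple $\theta=(\A,b,C)$ is \textit{admissible} if $\A$ is surjective, $\A[X]=b$ for some $X\succ0$, and $C-\A^*[y]\succ0$ for some $y$. For given $n$ and $m$, these triples form a semialgebraic set $\Omega$. An \textit{admissible family} is a continuous map $\theta:T\to\Omega$. It has \textit{fixed constraints} if $\A$ and $b$ are constant.
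\end{definition}

All trajectories below belong to admissible families. In \cite{BKMH}, $\A(t)$ and its pseudo-inverse are also assumed uniformly bounded. Multiplying $\A$ and $b$ by $(\A\A^*)^{-1/2}$ achieves this without changing the trajectory.

Admissible LP families with $n$ variables are defined in the same way, with the cone $\R^n_+$. They become admissible SDP families of order $n$ when the equations $X_{ij}=0$, $i<j$, are added. The next lemma is standard, and its proof applies to LP as well.

\begin{lemma}\label{lem:usc}
On $\Omega$, the map $\theta\mapsto\Opt(\theta)$ is usc and has a semialgebraic graph.
\end{lemma}

\begin{proof}
The graph is defined by a first-order formula. By strong duality there are primal and dual optimal points, and they are complementary. Let $\theta_\nu\to\theta$ in $\Omega$, and let $X^\circ$ and $Z^\circ=C-\A^*[y^\circ]$ be strictly feasible for $\theta$. The points
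\[
X_\nu^\circ=X^\circ+\A_\nu^*(\A_\nu\A_\nu^*)^{-1}(b_\nu-\A_\nu[X^\circ]),\qquad Z_\nu^\circ=C_\nu-\A_\nu^*[y^\circ]
\]
satisfy the linear equations of $\theta_\nu$ and converge to $X^\circ$ and $Z^\circ$. If $(X_\nu,Z_\nu)$ is optimal for $\theta_\nu$, then $\langle X_\nu-X_\nu^\circ,Z_\nu-Z_\nu^\circ\rangle=0$, that is,
$\langle X_\nu,Z_\nu^\circ\rangle+\langle X_\nu^\circ,Z_\nu\rangle=\langle X_\nu^\circ,Z_\nu^\circ\rangle$.
Hence $(X_\nu,Z_\nu)$ is bounded. Its cluster points are feasible and complementary for $\theta$, so they are optimal.
\end{proof}

Our constructions are written as linear matrix inequalities, which we convert to the form (P$_t$) as follows.

\begin{lemma}\label{lem:lmi}
Let $L(t,\xi)\in\Sym^n$ be affine in $\xi\in\R^p$, with coefficients continuous in $t$, and suppose that each $\xi_i$ is a fixed entry of $L(t,\xi)$. Let $c:T\to\R^p$ be continuous. Assume that for each $t$ there is $\xi$ with $L(t,\xi)\succ0$, and that
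\[
S(t)=\operatorname{argmin}\{c(t)^T\xi : L(t,\xi)\succeq0\}
\]
is non-empty and bounded. Then $t\mapsto L(t,S(t))$ is the trajectory of an admissible family of order $n$, and $S$ is a projection of it. The family is $C^\infty$ if $L$ and $c$ are, has fixed constraints if $L$ does not depend on $t$, and can be taken to be an LP if $L$ is diagonal.
\end{lemma}

\begin{proof}
Mark one entry for each $\xi_i$. For every unmarked entry on or above the diagonal, write the equation that expresses it through the marked ones. In the LP case use diagonal entries only. These equations are linearly independent, and the objective is a linear function of the marked entries. Primal strict feasibility is assumed. If dual strict feasibility failed, separation would give a non-zero $H\succeq0$ with $\A(t)[H]=0$ and $\langle C(t),H\rangle\le0$. The optimal set would then be unbounded.
\end{proof}

\subsection{Lifts of compact convex sets}

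A set $K\subseteq\R^d$ has a \textit{lift of size $k$} if it is an affine image of $\Sym^k_+\cap V$ for some affine subspace $V\subseteq\Sym^k$. Put $\Delta_k=\{X\in\Sym^k_+:\tr X=1\}$. Let $\Lambda_k$ be the set of pairs $\lambda=(B,\pi)$ of linear maps $B:\Sym^k\to\Sym^k$ and $\pi:\Sym^k\to\R^d$ such that $\Delta_k\cap\ker B\ne\emptyset$, and define
\[
K(\lambda)=\pi(\Delta_k\cap\ker B).
\]
The map $\lambda\mapsto K(\lambda)$ is usc and has a semialgebraic graph. We need the following normal form, which is folklore.

\begin{lemma}\label{lem:lift}
Let $K$ be a non-empty compact set with a lift of size at most $k$. Then $K$ has such a lift in which the spectrahedron is compact and contains a positive definite matrix. Moreover, $K=K(\lambda)$ for some $\lambda\in\Lambda_{k+1}$.
\end{lemma}

\begin{proof}
The case of a point is clear. Otherwise take a lift $K=\pi(\Sym^h_+\cap V)$ of least size. Then $V$ contains a positive definite matrix, since otherwise the lift lies in a proper face of $\Sym^h_+$.

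Suppose that the lift is unbounded, with recession direction $0\ne H\succeq0$. As $K$ is bounded, $\pi$ is constant along $H$. Let the columns of $U$ form a basis of $\ker H$, and put $S=\{X\in V:U^TXU\succeq0\}$. If $X\in V$ and $U^TXU\succ0$, then $X+sH\succ0$ for large $s$, so $\pi(X)\in K$. Such $X$ are dense in $S$, and therefore $\pi(S)=K$. Again by boundedness, $\pi$ is constant along every direction of $V$ annihilated by $X\mapsto U^TXU$. Thus $K$ is an affine image of the set of positive semidefinite matrices in $U^TVU$. This contradicts minimality.

For the last claim, scale the compact lift so that all traces are at most one. Append a diagonal entry that brings the trace to one, and pad with zeros. The identity $\tr X=1$ then makes the equations and the projection linear.
\end{proof}

\subsection{The depth of a map}

\begin{definition}[Depth]
Let $f$ be a map from a metric space $E$ to a metric space. Put $E_0=E$, and let $E_{j+1}$ be the closure in $E$ of the set of discontinuities of $f|_{E_j}$. The \textit{depth} of $f$ is the least $r$ with $E_r=\emptyset$, or $\infty$ if there is none.
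\end{definition}

A \textit{chain} of length $r$ is a sequence of closed sets $E=F_0\supseteq F_1\supseteq\dots\supseteq F_r=\emptyset$. Its \textit{layers} are the sets $F_j\setminus F_{j+1}$. It is a \textit{chain for $f$} if the restriction of $f$ to each layer is continuous.

\begin{lemma}\label{lem:depth}
\begin{enumerate}[(a)]
\item $\depth f\le r$ if and only if there is a chain of length $r$ for $f$.
\item The depth of a composition $g\circ f$, or of a pair $(f,g)$, is at most $\depth f\cdot\depth g$.
\item Let $\Phi$ be usc with a semialgebraic graph on a non-empty semialgebraic set $E$. Then its set of discontinuities has dimension less than $\dim E$, and $\depth\Phi\le\dim E+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $E_r=\emptyset$, the sets $E_j$ form a chain for $f$. Conversely, given a chain for $f$, the $j$th layer is open in $F_j$, so $E_j\subseteq F_j$ by induction.

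(b) Let $(F_i)$ and $(G_j)$ be chains for $f$ and $g$. The sets $F_{i+1}\cup(F_i\cap f^{-1}(G_j))$ are closed. In lexicographic order they form a chain for $g\circ f$, with one layer for each pair of layers. A pair $(f,g)$ is the composition of $x\mapsto(x,f(x))$ and $(x,y)\mapsto(y,g(x))$.

(c) The set of discontinuities is semialgebraic. If it had dimension $\dim E$, it would contain a cell that is open in $E$. But the discontinuities of a usc map on this cell form a set of first category \cite[Theorem 5.55]{RW}, which contradicts Baire's theorem. Applying this to each non-empty $E_j$ and using \eqref{eq:frontier} gives $\dim E_{j+1}<\dim E_j$.
\end{proof}

\section{A complete characterization of trajectories}

To pass from a map $\Phi$ to a program, we must overcome two difficulties. Sets that are close in $d_H$ need not be given by close parameters $\lambda$. Also, descriptions that are valid on different layers must be merged into one system with continuous coefficients. The next two lemmas deal with these in turn.

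\begin{lemma}[Selection of parameters]\label{lem:select}
There is a semialgebraic set $\Sigma\subseteq\Lambda_k$ that $K$ maps bijectively onto $K(\Lambda_k)$, such that the inverse $\chi:(K(\Lambda_k),d_H)\to\Sigma$ has finite depth.
\end{lemma}

\begin{proof}
Let $\Sigma$ be a semialgebraic set of representatives for the relation $K(\lambda)=K(\mu)$. Then $\rho(\lambda,\mu)=d_H(K(\lambda),K(\mu))$ is a semialgebraic metric on $\Sigma$. We must show that the identity $(\Sigma,\rho)\to(\Sigma,\|\cdot\|)$ has finite depth.

Let $E\subseteq\Sigma$ be non-empty and semialgebraic, of dimension $e$. Let $N$ be the set of discontinuities of the identity $(E,\rho)\to(E,\|\cdot\|)$. We claim that $\dim N<e$.

Suppose not. Let $N_l$ consist of those $\lambda\in E$ that are $\rho$-limits of points $\mu\in E$ with $\|\mu-\lambda\|>1/l$. These sets are semialgebraic and their union is $N$, so some $N_l$ has dimension $e$. By Lemma \ref{lem:depth}(c), $N_l$ contains a compact semialgebraic set $Q$, of dimension $e$ and Euclidean diameter less than $1/l$, on which $K$ is continuous. Then $Q$ is $\rho$-compact, and both metrics define the same topology on $Q$. For $\mu\in E\setminus Q$, choose semialgebraically a $\rho$-nearest point $p(\mu)\in Q$, and put
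\[
W=\bigl\{\bigl(p(\mu),\rho(\mu,p(\mu))\bigr):\mu\in E\setminus Q\bigr\}\subseteq Q\times(0,\infty).
\]
Then $\dim W\le e$. Every $\lambda\in Q$ is a $\rho$-limit of points $\mu_\nu\in E\setminus Q$. For these points, $\rho(\mu_\nu,p(\mu_\nu))\to0$ and $\rho(p(\mu_\nu),\lambda)\le2\rho(\mu_\nu,\lambda)\to0$, so $p(\mu_\nu)\to\lambda$ in norm. Hence $\overline W\setminus W$ contains the $e$-dimensional set $Q\times\{0\}$. This contradicts \eqref{eq:frontier} and proves the claim.

Let $E'$ be the Euclidean closure of $N$ in $E$. The identity is continuous at every point of the Euclidean open set $E\setminus E'$, so this set is also $\rho$-open in $E$. Moreover $\dim E'<\dim E$. Starting from $\Sigma$ and repeating the step $E\mapsto E'$ gives the required chain.
\end{proof}

\begin{definition}[Presentation]
A \textit{presentation} of $\Phi:T\rightrightarrows\R^d$ is an identity
\begin{equation}\label{eq:pres}
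\Phi(t)=\{\Pi(t)(w): w\in Q,\ G(t)(w)=0\}\qquad(t\in T),
\end{equation}
where $Q$ is a finite product of copies of $[-1,1]$ and $\Delta_k$, and $G(t)$ and $\Pi(t)$ are affine maps whose coefficients are continuous on $T$. No condition is placed on the rank of $G(t)$.
\end{definition}

\begin{lemma}[Gluing]\label{lem:glue}
If $\lambda:T\to\Lambda_k$ has finite depth and $\Phi=K\circ\lambda$ is usc, then $\Phi$ has a presentation.
\end{lemma}

\begin{proof}
Write $\lambda(t)=(B(t),\pi(t))$, and let $F_0\supseteq\dots\supseteq F_r$ be a chain for $\lambda$. With the convention $\dist(t,\emptyset)=\infty$, put
\begin{equation}\label{eq:kappa}
\kappa_j(t)=\min\{1,\dist(t,F_{j+1})\}\qquad(0\le j<r).
\end{equation}
Since $\Phi$ is locally bounded, there is a continuous $R:T\to(0,\infty)$ with $\Phi(t)\subseteq R(t)[-1,1]^d$. Define linear maps
\[
J(t)(x,X)=\bigl(B(t)X,\ R(t)x-\pi(t)X\bigr)\in\Sym^k\times\R^d\cong\R^q.
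\]
For $t\in F_j$, let $G_j(t)=\kappa_j(t)J(t)/(1+\|J(t)\|)$. This is continuous on the $j$th layer and has norm at most $\kappa_j(t)$. So it is continuous on $F_j$ and vanishes on $F_{j+1}$. Extend it continuously to $T$ by Tietze's theorem.

Outside $F_j$, the equation $G_j(t)(x,X)=0$ may exclude points of $\Phi(t)/R(t)$. We measure this by
\[
e_j(t)=\max_{x\in\Phi(t)/R(t)}\ \min_{X\in\Delta_k}\|G_j(t)(x,X)\|_\infty .
\]
The function $e_j$ vanishes on $F_j$. It is upper semi-continuous, because $\Phi$ is usc and the inner minimum is continuous in $(t,x)$. If $\beta$ is a continuous majorant of $e_j$, then $\beta\mathbf 1_{T\setminus F_j}$ is a lower semi-continuous majorant. Hahn's theorem therefore gives a continuous $\omega_j\ge e_j$ that vanishes on $F_j$. Consider the system
\begin{equation}\label{eq:glue}
G_j(t)(x,X_j)=\omega_j(t)v_j,\qquad X_j\in\Delta_k,\quad v_j\in[-1,1]^q\qquad(0\le j<r),
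\end{equation}
where $x\in[-1,1]^d$. If $R(t)x\in\Phi(t)$, the system is solvable, because $\omega_j\ge e_j$ for every $j$. Conversely, suppose that it is solvable, and let $t$ lie in the $j$th layer. Then $\omega_j(t)=0$ and $\kappa_j(t)>0$, so $J(t)(x,X_j)=0$ and $R(t)x\in K(\lambda(t))=\Phi(t)$. Thus \eqref{eq:glue}, with $\Pi(t)(w)=R(t)x$, is a presentation.
\end{proof}

\begin{theorem}[Main result]\label{thm:main}
For a map $\Phi:T\rightrightarrows\R^d$ the following are equivalent:
\begin{enumerate}[(1)]
\item $\Phi$ is a projected trajectory of an admissible family;
\item $\Phi$ is usc, its values have lifts of bounded size, and its depth is finite;
\item $\Phi$ is a projected trajectory of an admissible family with fixed constraints.
\end{enumerate}
If these hold, then $\Phi$ is a projected trajectory of an admissible LP family if and only if every $\Phi(t)$ is a polytope.
\end{theorem}

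\begin{proof}
The implication (3)$\Rightarrow$(1) is trivial.

(1)$\Rightarrow$(2). The map $\Phi$ is usc by Lemma \ref{lem:usc}, and $\Opt(t)$ is a lift of $\Phi(t)$ of size $n$. Furthermore, $\Phi$ is the composition of $t\mapsto\theta(t)$, $\theta\mapsto\Opt(\theta)$ and $S\mapsto\pi(S)$. The first and last maps are continuous, so Lemma \ref{lem:depth} gives
\begin{equation}\label{eq:upper}
\depth\Phi\le\dim\Omega'+1\qquad\text{for every semialgebraic }\Omega'\text{ with }\theta(T)\subseteq\Omega'\subseteq\Omega .
\end{equation}

(2)$\Rightarrow$(3). By Lemma \ref{lem:lift}, $\Phi$ takes its values in $K(\Lambda_k)$ for some $k$. By Lemmas \ref{lem:select} and \ref{lem:depth}(b), $\lambda=\chi\circ\Phi$ has finite depth. Lemma \ref{lem:glue} then gives a presentation \eqref{eq:pres}.

Choose affine coordinates $w\in\R^p$ on the affine hull of $Q$ such that $Q=\{w:L_0(w)\succeq0\}$, where $L_0$ is affine, each $w_i$ is an entry of $L_0(w)$, and $L_0(w^\circ)\succ0$ for some $w^\circ$. For a factor $\Delta_k$, use the upper triangular entries other than the last diagonal one. For a factor $[-1,1]$, use the block $\diag(w_i,2-w_i)$. Fix $\gamma>\max_{w\in Q}\|w\|^2$, and let $H(t)$ be the matrix that sends $(1,w,x)$ to $\bigl(G(t)(w),\,x-\Pi(t)(w)\bigr)$.

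Let $Y\in\Sym^{1+p+d}$ be a matrix variable, indexed from $0$, whose first column is $(1,w,x)$. Consider
\[
\min\ \langle H(t)^TH(t),Y\rangle\qquad\text{s.t.}\qquad L_0(w)\succeq0,\quad Y\succeq0,\quad\sum_{i=1}^pY_{ii}\le\gamma .
\]
The constraints do not depend on $t$. They hold strictly at $\zeta\zeta^T+\varepsilon\diag(0,I)$, where $\zeta=(1,w^\circ,0)$ and $\varepsilon>0$ is small.

On the feasible set the objective is non-negative, and it vanishes exactly when $H(t)Y=0$. In that case the first column of $Y$ shows that $x\in\Phi(t)$. Conversely, each $x\in\Phi(t)$ comes with some $w$ as in \eqref{eq:pres}, and the rank-one matrix with first column $(1,w,x)$ is feasible with value zero. As $\Phi(t)\ne\emptyset$, the optimal set projects onto $\Phi(t)$. It is also bounded: the equation $H(t)Y=0$ and symmetry express $Y$ linearly through its leading block of order $1+p$, and this block is positive semidefinite with trace at most $1+\gamma$. Lemma \ref{lem:lmi} now gives (3).

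It remains to treat LP. The projected optimal sets of an admissible LP are polytopes. Conversely, assume (1) and suppose that all values of $\Phi$ are polytopes. The sets of extreme points of $\pi(\Opt(\theta))$, $\theta\in\Omega$, form a semialgebraic family, so the finite ones have bounded cardinality. Hence, for some $k$, every $\Phi(t)$ is a linear image of the standard simplex in $\R^k$.

Lemmas \ref{lem:select} and \ref{lem:glue} use only that $\Delta_k$ is compact and semialgebraic, so they hold with this simplex in its place. We obtain a presentation with diagonal $L_0$ and with $\|\Pi(t)(w)\|_\infty\le R(t)$ on $Q$. Apply Lemma \ref{lem:lmi} to the problem of minimizing $\sigma$ subject to
\[
L_0(w)\succeq0,\qquad\sigma\ge0,\qquad\sigma\pm G(t)(w)_i\ge0,\qquad 2R(t)+\Pi(t)(w)_l\ge0,\qquad 2R(t)\ge0
\]
for all $i$ and $l$. Its optimal set is given by $\sigma=0$, $w\in Q$ and $G(t)(w)=0$. The last two groups of inequalities are redundant. They are included so that each coordinate of $\Pi(t)(w)$ is a difference of two fixed entries of the LP variable.
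\end{proof}

For polynomial data the condition on the depth holds automatically, and the dependence on time can be reduced to the linear one studied in \cite{MT,HMTT}.

\begin{theorem}\label{thm:poly}
Let $T$ be compact. For a map $\Phi:T\rightrightarrows\R^d$ the following are equivalent:
\begin{enumerate}[(1)]
\item $\Phi$ is a projected trajectory of an admissible family with polynomial data;
\item $\Phi$ is usc, its values have lifts of bounded size, and its graph is semialgebraic;
\item $\Phi$ is a projected trajectory of an admissible family with fixed constraints and $C(t)=C_0+tC_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (3)$\Rightarrow$(1) is trivial, and (1)$\Rightarrow$(2) follows from Lemma \ref{lem:usc}. Assume (2). Then $\lambda=\chi\circ\Phi$ is semialgebraic, so it has a chain $T\supseteq F_1\supseteq\emptyset$ with $F_1$ finite and non-empty. In the proof of Lemma \ref{lem:glue}, take $R$ constant and $\omega_0=0$, and extend $G_1$ piecewise linearly. The function $e_1$ is bounded and semialgebraic, and it tends to zero at each point of $F_1$. Its Puiseux expansions at these points show that we may take $\omega_1=c\dist(\cdot,F_1)^\alpha$ for some $c>0$ and some rational $\alpha>0$. Thus $\Phi$ has a presentation \eqref{eq:pres} with continuous semialgebraic coefficients.

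Let $\Gamma$ be a cube containing $Q$, and let $\mathcal H$ be the convex hull of the points
\[
\bigl(s,\ s^2,\ v,\ G(s)(v),\ \Pi(s)(v)\bigr),\qquad s\in T,\quad v\text{ a vertex of }\Gamma .
\]
Scheiderer \cite{Sch} proved that the closed convex hull of every one-dimensional semialgebraic subset of a Euclidean space has a lift. Hence $\mathcal H$ has a lift, and so does the compact set
\[
\mathcal H'=\{(s_1,s_2,w,\eta,x)\in\mathcal H:w\in Q,\ \eta=0\}.
\]
On $\mathcal H$ we have $s_2-2ts_1+t^2\ge0$. Equality holds exactly on the convex hull of the generators with $s=t$, which consists of the points $(t,t^2,w,G(t)(w),\Pi(t)(w))$ with $w\in\Gamma$. Since $\Phi(t)\ne\emptyset$, the minimizers of $s_2-2ts_1$ on $\mathcal H'$ project onto $\Phi(t)$.

By Lemma \ref{lem:lift}, $\mathcal H'$ is an affine image of a compact spectrahedron that contains a positive definite matrix. Describe this spectrahedron by independent equations and pull back the objective. Dual strict feasibility follows from compactness, as in Lemma \ref{lem:lmi}.
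\end{proof}

The next result concerns the trajectory itself, with no projection. Recall that a locally closed set is the intersection of an open and a closed set, and that an $F_\sigma$ set is a countable union of closed sets.

\begin{theorem}\label{thm:sets}
Let $M,D\subseteq T$. There is an admissible family whose trajectory is multi-valued exactly on $M$ and discontinuous exactly on $D$ if and only if
\begin{enumerate}[(i)]
\item $M$ is a finite union of locally closed sets,
\item $D$ is a nowhere dense $F_\sigma$ set, and
\item $M\setminus\inter M\subseteq D\subseteq M$.
\end{enumerate}
The family can then be taken to be an LP.
\end{theorem}

\begin{proof}
\emph{Necessity.} The set $M$ is the preimage of a semialgebraic set under the continuous map $\theta$, which gives (i). The discontinuities of any map between metric spaces form an $F_\sigma$ set. By Theorem \ref{thm:main} there is a chain $(F_j)$ for $\Opt$. A time that lies on the boundary of no $F_j$ has a neighborhood inside one layer. Thus $D$ is covered by finitely many boundaries of closed sets, which gives (ii).

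A usc map is continuous wherever it is single-valued, so $D\subseteq M$. At a point of $M\setminus\inter M$, the diameter of $\Opt$ is positive but vanishes at arbitrarily close times. This gives (iii).

\emph{Sufficiency.} We first construct a bounded upper semi-continuous function $g\ge0$ of finite depth that is positive exactly on $M$ and discontinuous exactly on $D$. We use the fact that a finite or uniformly convergent sum of upper semi-continuous functions is continuous at a point if and only if every term is.

Let $F=\overline D$, and write $D$ as the union of at most countably many non-empty compact sets $D_1,D_2,\dots$. As $F$ is nowhere dense, for every integer $\nu\ge1$ there is a finite subset of $T\setminus F$ within Hausdorff distance $1/\nu$ of $D_l$. Let $A_l$ be the union of these finite sets over $\nu$, so that $\overline{A_l}=A_l\cup D_l$. Define
\[
\varphi_l(t)=\frac{\dist(t,F)}{\dist(t,F)+\dist(t,A_l)}\quad(t\notin D_l),\qquad\varphi_l(t)=0\quad(t\in D_l).
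\]
This function is $0$ on $F$ and $1$ on $A_l$. It is lower semi-continuous, and discontinuous exactly on $D_l$. Therefore $h=2-\sum_l2^{-l}\varphi_l$ is upper semi-continuous, takes values in $[1,2]$, and is discontinuous exactly on $D$. It is constant on $F$, so its depth is at most two.

By (i)--(iii), $M\setminus\inter M$ is a finite union of sets $V_i\cap U_i$, with $V_i$ closed and nowhere dense and $U_i$ open. For an open set $U$ put $\delta_U=\min\{1,\dist(\cdot,T\setminus U)\}$, and let
\[
g=h\,\delta_{\inter M}+\sum_i\mathbf 1_{V_i}\,\delta_{U_i}.
\]
Every term is upper semi-continuous and has depth at most two. The first is positive exactly on $\inter M$ and discontinuous exactly on $D\cap\inter M$. The $i$th term of the sum is positive exactly on $V_i\cap U_i$ and discontinuous exactly there. By (iii) and Lemma \ref{lem:depth}(b), $g$ has the required properties.

Now take a chain $(F_j)$ for $g$, and define $\kappa_j$ by \eqref{eq:kappa}. The function $\kappa_jg$ is upper semi-continuous on $T$, and its restriction to $F_j$ is continuous. It is majorized by the lower semi-continuous function that equals $\kappa_jg$ on $F_j$ and $\sup g$ elsewhere. Hahn's theorem gives a continuous $\gamma_j\ge\kappa_jg$ with equality on $F_j$. The LP
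\[
\min\ \sigma\qquad\text{s.t.}\qquad x\ge0,\quad\sigma\ge0,\quad\sigma\ge\kappa_j(t)x-\gamma_j(t)\ \text{ for all }j
\]
has optimal set $[0,g(t)]\times\{0\}$. Lemma \ref{lem:lmi} turns it into an admissible family. Its trajectory is the image of this set under an injective affine map that depends continuously on $t$, and it projects back onto this set. So it is multi-valued exactly on $M$ and discontinuous exactly on $D$.
\end{proof}

\section{The largest depth of a trajectory}

\begin{theorem}\label{thm:depth}
\begin{enumerate}[(a)]
\item A projected trajectory of an SDP of order $n$ has depth at most $(\tau(n)+1)^2$, and at most $\tau(n)+1$ if the constraints are fixed. For an LP with $n$ variables the bounds are $(n+1)^2$ and $n+1$.
\item For every $k\ge1$ there is an admissible $C^\infty$ family of order $9k+4$ with an interval-valued projected trajectory of depth greater than $k^4$.
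\item For every $k\ge1$ there are admissible $C^\infty$ families of the following kinds: an SDP of order $4k+4$ with fixed constraints, and an LP with $4k+3$ variables, whose trajectories have depth greater than $k^2$; and an LP with $k+1$ variables and fixed constraints whose trajectory has depth greater than $k$.
\end{enumerate}
\end{theorem}

Projection does not increase the depth, and the order of a program can be raised by appending a constant identity block. The theorem therefore gives the four growth rates announced in the introduction.

The idea of the lower bounds is to use the same variables many times. A single equation can force $k$ non-negative variables to vanish and then release them one by one, as its coefficients tend to zero. Each release is a jump. A second equation then squeezes the variables back to zero continuously and releases them again. With $k$ equations this gives $k^2$ jumps. In an SDP, a whole system of $k$ equations can be encoded by one equation in a Gram matrix, and $k^2$ such equations can be controlled by two blocks of order $2k$.

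\begin{proof}
(a) Apply \eqref{eq:upper}. Since $m\le\tau(n)$, we have $\dim\Omega\le m\tau(n)+m+\tau(n)\le\tau(n)^2+2\tau(n)$. With fixed constraints, the data stay in a semialgebraic set of dimension at most $\tau(n)$. For LP, replace $\tau(n)$ by $n$.

\medskip
(b) \emph{Step 1: nested sets of times.} After an affine change of time, assume $[0,1]\subseteq T$. Fix $r\ge1$. For $1\le h\le r$, let $F_h$ be the set of sums of at most $r-h$ distinct terms of the sequence $\frac12,\frac14,\frac18,\dots$. Put $F_0=T$ and $F_{r+1}=\emptyset$. The sets $F_1,\dots,F_r$ are compact and countable, $F_r=\{0\}$, and each layer $\mathcal L_h=F_h\setminus F_{h+1}$ is dense in $F_h$. Choose $C^\infty$ functions $s_1,\dots,s_r\ge0$ such that $s_h$ has zero set $F_h$. Then
\begin{equation}\label{eq:layer}
\text{for }t\in\mathcal L_h:\qquad s_{h'}(t)=0\iff h'\le h .
\end{equation}

Say that a map $\Psi$ on $T$ \textit{jumps at level $h$} if $\Psi|_{F_{h-1}}$ is discontinuous at every point of $\mathcal L_h$. Let $T_0,T_1,\dots$ be the sets in the definition of $\depth\Psi$. If $\Psi$ jumps at level $h$ and $T_j\supseteq F_{h-1}$, then $T_{j+1}\supseteq\overline{\mathcal L_h}=F_h$. So if $\Psi$ jumps at $q$ different levels, then $T_q\supseteq F_r\ne\emptyset$, and $\depth\Psi>q$.

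\medskip
\emph{Step 2: a family of polyhedral cones.} Take $r=k^3(k+1)$, and identify $1,\dots,r$ with the triples
\[
(i,j,l),\qquad1\le i\le k^2,\quad1\le j\le k,\quad0\le l\le k,
\]
in lexicographic order. Write $u=(u_0,y,w)\in\R\times\R^k\times\R^k$. Define the $k\times(2k+1)$ matrices $B_i(t)$ by
\[
(B_i(t)u)_j=s_{i,j,k}(t)\Bigl(\sum_{l=1}^ks_{i,j,l}(t)\,y_l+w_j-s_{i,j,0}(t)\,u_0\Bigr),
\]
and put $\mathcal C_i(t)=\{u\ge0:B_i(t)u=0\}$. For a level $h=(i,j,l)$ with $l\ge1$, we claim:
\begin{enumerate}[(I)]
\item if $t\in\mathcal L_{h-1}$, then $y_l=0$ on $\mathcal C_i(t)$;
\item if $t\in\mathcal L_h$, then $\mathcal C_i(t)$ contains a point with $y_l>0$, and $B_{i'}(t)=0$ for all $i'<i$.
\end{enumerate}
Both follow from \eqref{eq:layer}. In case (I), $s_{i,j,0}(t)=0$, while $s_{i,j,l}(t)$ and $s_{i,j,k}(t)$ are positive. Row $j$ then forces $y_l=0$.

In case (II), the leading factor vanishes in every row of $B_{i'}(t)$ with $i'<i$, and in the rows $j'<j$ of $B_i(t)$. Let $y$ be the $l$th unit vector, and put $w_{j'}=0$ for $j'\le j$. Row $j$ is satisfied because $s_{i,j,0}(t)=s_{i,j,l}(t)=0$. For $j'>j$ we have $s_{i,j',0}(t)>0$. For large $u_0$, the values $w_{j'}=s_{i,j',0}(t)u_0-s_{i,j',l}(t)$ are therefore non-negative, and they satisfy the remaining rows.

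\medskip
\emph{Step 3: the program.} For $z\in\R^{k^2}$, let $\mat(z)$ be the $k\times k$ matrix with the same entries. The variables are $u$, $x\in\R^k$, $Y\in\Sym^{2k+1}$, $z\in\R^{k^2}$ and $\sigma\in\R$. Define $\eta\in\R^{k^2}$ by
\[
\eta_i=\langle B_i(t)^TB_i(t),Y\rangle-s_{i,1,0}(t)\,z_i ,
\]
and minimize $\sigma$ subject to
\begin{gather*}
u_0\ge0,\qquad w\ge0,\qquad
\begin{pmatrix}1&x_l\\x_l&y_l\end{pmatrix}\succeq0\quad(1\le l\le k),\qquad
\begin{pmatrix}1&u^T\\u&Y\end{pmatrix}\succeq0,\qquad\tr Y\le1,\\
\begin{pmatrix}I&\mat(z)\\\mat(z)^T&I\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}\sigma I&\mat(\eta)\\\mat(\eta)^T&\sigma I\end{pmatrix}\succeq0 .
\end{gather*}
The total order is $(k+1)+2k+(2k+2)+1+2k+2k=9k+4$. The constraints hold strictly if $u>0$ and $\varepsilon>0$ are small, $Y=uu^T+\varepsilon I$, $x=0$, $z=0$, and $\sigma$ is large. The origin is feasible, so the optimal set consists of the feasible points with $\sigma=0$, at which $\eta=0$. This set is bounded, and Lemma \ref{lem:lmi} applies.

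The range of $x_1+\dots+x_k$ over the optimal set is $\Psi(t)=[-g(t),g(t)]$, where $g(t)$ is the maximum of $f(u)=\sum_l\sqrt{y_l}$ over that set.

\medskip
\emph{Step 4: $\Psi$ jumps at each of the $k^4$ levels $h=(i,j,l)$ with $l\ge1$.} Let $t\in\mathcal L_h$, and choose $t_\nu\in\mathcal L_{h-1}$ with $t_\nu\to t$. We have $s_{i,1,0}(t_\nu)=0$. Since $Y\succeq uu^T$, every optimal point at time $t_\nu$ satisfies $\|B_i(t_\nu)u\|^2\le\eta_i=0$. By (I), it has $y_l=0$. Take maximizers of $f$ at the times $t_\nu$ and pass to a convergent subsequence. The limit is optimal at time $t$, and its component $u^*$ satisfies $y_l^*=0$ and $g(t_\nu)\to f(u^*)$.

At time $t$, let $u'$ be a small positive multiple of the point given by (II). Put $Y=u'u'^T$, $x=0$, $\sigma=0$, and
\[
z_{i'}=0\quad(i'\le i),\qquad z_{i'}=\frac{\|B_{i'}(t)u'\|^2}{s_{i',1,0}(t)}\quad(i'>i).
\]
The denominators are positive by \eqref{eq:layer}, and $\eta=0$ by (II). If the multiple is small enough, this point is feasible, and so it is an optimal point with $y'_l>0$. The optimal set is convex, and $y_l^*=0$. Hence, for small $\varepsilon>0$,
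\[
g(t)\ge f\bigl((1-\varepsilon)u^*+\varepsilon u'\bigr)\ge\sqrt{1-\varepsilon}\,f(u^*)+\sqrt{\varepsilon y'_l}>f(u^*).
\]
Thus $\Psi(t_\nu)$ does not converge to $\Psi(t)$. By Step 1, $\depth\Psi>k^4$.

\medskip
(c) Consider the two programs
\begin{align*}
&\min\ \langle B_1(t)^TB_1(t),Y\rangle&&\text{s.t.}\quad u\ge0,\quad\begin{pmatrix}1&u^T\\u&Y\end{pmatrix}\succeq0,\quad\tr Y\le1,\\
&\min\ \sigma&&\text{s.t.}\quad u\ge0,\quad\mathbf 1^Tu\le1,\quad\sigma\ge0,\quad\sigma\pm(B_1(t)u)_j\ge0\quad(1\le j\le k).
\end{align*}
They satisfy the hypotheses of Lemma \ref{lem:lmi}, with sizes $4k+4$ and $4k+3$. Their optimal sets project onto the intersection of $\mathcal C_1(t)$ with the unit ball of the $\ell_2$ norm and of the $\ell_1$ norm, respectively. By (I) and (II), both projections jump at the $k^2$ levels $(1,j,l)$ with $l\ge1$.

Finally, take $r=k$ in Step 1, and minimize $\sum_hs_h(t)y_h$ subject to $y\ge0$ and $\mathbf 1^Ty\le1$. On $\mathcal L_h$ the optimal set is the face $y_{h+1}=\dots=y_k=0$, so it jumps at all $k$ levels.
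\end{proof}

\section{Examples}

\subsection{A point of none of the six types}\label{sec:cantor}

Let $T=(-1,1)$, let $\mathfrak C$ be the middle-thirds Cantor set, and take $M=(0,1)\setminus\mathfrak C$ and $D=\emptyset$ in Theorem \ref{thm:sets}. An explicit admissible family with these sets is
\[
\min\ x_2\qquad\text{s.t.}\qquad x_1-x_2+x_3=\dist(t,T\setminus M),\quad x\ge0 .
\]
The solution is unique for $t\le0$, so $t^*=0$ meets the hypothesis of the main theorem of \cite{BKMH}. Every interval $(0,\varepsilon)$ contains both single-valued and multi-valued times, which excludes the first five types.

The sixth type requires a sequence of discontinuities, or of continuous bifurcation points, that tends to $0$ from the right. There are no discontinuities. A continuous bifurcation point requires an adjacent interval of uniqueness, and $(0,1)$ contains no interval of uniqueness. The classification becomes exhaustive if the sixth type is extended to all points that are approached from the right by both single-valued and multi-valued times.

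\subsection{A map that is not a projected trajectory}

Let $t_1,t_2,\dots$ be distinct points that are dense in $\mathfrak C$, and let $T=(-1,2)$. Put $\Phi(t_\nu)=[0,1+1/\nu]$, and $\Phi(t)=[0,1]$ at all other times. This map is usc and its values are intervals. Its discontinuities form the countable nowhere dense set $\{t_\nu\}$. The restriction $\Phi|_{\mathfrak C}$ is still discontinuous at every $t_\nu$, so the depth is infinite. By Theorem \ref{thm:main}, no admissible family of any order produces $\Phi$. Yet by Theorem \ref{thm:sets}, some LP trajectory has the same sets $M$ and $D$. The condition on the depth therefore cannot be expressed through these two sets.

\section{Discussion}

Table \ref{tab:depth} collects the growth rates from Theorem \ref{thm:depth}. They bear on the question, raised in \cite{BKMH}, of which behaviors distinguish parametric SDP from parametric LP.

\begin{table}[ht]
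\centering
\begin{tabular}{lcc}
\toprule
&Only the objective varies&All data vary\\
\midrule
LP with $n$ variables&$\Theta(n)$&$\Theta(n^2)$\\
SDP of order $n$&$\Theta(n^2)$&$\Theta(n^4)$\\
\bottomrule
\end{tabular}
\caption{Largest depth of a trajectory, for continuous or $C^\infty$ data.}
\label{tab:depth}
\end{table}

The range of a single linear function over the optimal set of an SDP is an interval. By Theorem \ref{thm:main}, its evolution can always be reproduced exactly by an LP with continuous data. That LP may have to be much larger. The map in Theorem \ref{thm:depth}(b) comes from an SDP of order $9k+4$, whereas by part (a) every LP that produces it has at least $k^2$ variables.

With polynomial data, no LP may exist at all. By Theorem \ref{thm:poly}, the map $t\mapsto\{\sqrt t\}$ on $[0,1]$ comes from an SDP with objective $C_0+tC_1$. It cannot come from an LP with polynomial data, since the vertices of such an LP are given by finitely many rational functions of $t$.

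\section{Conclusion}

Projected trajectories of admissible families are characterized by upper semi-continuity, a uniform bound on the size of lifts of their values, and finite depth. The depth also gives a lower bound on the size of any program that produces a given map, and this bound is attained up to a constant factor by the examples above.

We have not characterized the projected trajectories of $C^\infty$ families, although Theorem \ref{thm:depth} shows that smoothness does not change the order of the largest depth. The constants in Table \ref{tab:depth} also remain to be determined.

\end{document}
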